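# On the admissibility of high order Padé approximations of ruin probabilities with bounded claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximations of Renyi and Ramsay begin an infinite sequence of Padé approximations of the Pollaczek–Khinchine transform. We ask whether the later members, and their two-point variants, are admissible, that is, transforms of probability distributions. We treat two classes of bounded claims: those with an atom at their maximum, and those with a density of bounded variation which jumps at the maximum. Both are subject to a mild integrability condition near the maximum. The first class contains every empirical distribution.

In both classes the approximate ruin probabilities converge uniformly. Without Brownian perturbation, each approximation has a **critical load** above which it is admissible, and we find the limit of these loads. It is zero in the second class. In the first it is positive and is determined by the **Gibbs constant**. For the M/D/1 queue it equals $\log(\frac12+\frac1\pi\operatorname{Si}(\pi))=0.0857\ldots$. A Brownian perturbation removes the obstruction.

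**keywords:** ruin probability; Pollaczek–Khinchine formula; admissible Padé approximation; two-point Padé approximation; Gibbs phenomenon; Wigner matrices

## 1. Introduction

**Motivation.** Avram, Horváth and Pistorius [AHP12] interpret the classical moment approximations of ruin theory as low order Padé approximations. Higher orders are easy to compute, but the resulting "density" may be negative. They therefore turn to the Erlang mixtures of Johnson and Taaffe [JT89], which guarantee positivity at the cost of a larger order. They leave open the admissibility of their two-point Padé approximation.

The moments used in these formulas are usually those of a sample. A sample has a finite distribution, which looks nothing like a mixture of exponentials.

**Question 1.** *If the Padé method is given more and more moments of one fixed sample, do the approximate ruin probabilities converge? Do they become admissible?*

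**Earlier work on admissibility.** Low order formulas and numerical experiments are found in [Ram92, ACH11, AHP12, AHPS19]. The closest result at all orders is that of Hackmann and Kuznetsov [HK16]. For light-tailed **completely monotone** jumps, they show that near-diagonal Padé approximants of the Laplace exponent converge and are themselves Laplace exponents. Their method rests on Stieltjes functions and does not apply to bounded claims.

**Earlier work on convergence.** Bounded claims have entire transforms, but the diagonal Padé approximants of an entire function may diverge at every nonzero point [Wal74]. Convergence is known for special classes, such as Pólya frequency series [AE70] and the functions ${}_1F_1(1;c;\cdot)$ [dB76]. The latter include the transforms of constant and of uniform $[0,1]$ claims. For the exponential function, see also [SV75] on the poles and [ER13] on Laplace inversion. We know of no earlier convergence theorem covering an arbitrary finite distribution.

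**Contents and contributions.** Section 2 defines the approximations and our two classes of bounded claims. Section 3 studies the Padé approximants of $e^{-s}$.

Theorem 1 in Section 4 proves convergence of the whole diagonal Padé sequence for Laplace transforms of measures on $[0,1]$ satisfying the endpoint condition (H) below. The key observation is that, in a Laguerre basis, the Padé equations are averages of damped rotation matrices.

Theorem 2 in Section 5 inverts the approximants and exhibits a Gibbs oscillation at every atom. The main result, Theorem 3 in Section 6, determines when the Pollaczek–Khinchine formula absorbs these oscillations. Section 7 gives examples. The theorems are asymptotic in the order, for a fixed claim distribution.

## 2. Ruin theory background

Consider the Cramér–Lundberg model with premium rate $c$, arrival rate $\lambda$, positive claims distributed as $Z$, and a Brownian perturbation of variance $\sigma^2\ge0$. Put
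$$\bar F(x)=P(Z>x),\quad m_1=EZ,\quad f^*(s)=Ee^{-sZ},\quad \delta=\frac{\sigma^2}{2c}.$$
The **load** is $\rho=\lambda m_1/c\in(0,1)$, and the ladder density is $f_e=\bar F/m_1$.

**The Pollaczek–Khinchine formula.** The ruin probability is $\Psi(x)=P(L>x)$, where the maximal aggregate loss $L$ has transform
$$\psi^*(s)=\frac{1-\rho}{\Lambda(s)},\qquad \Lambda(s)=1-\rho f_e^*(s)+\delta s,\qquad f_e^*(s)=\frac{1-f^*(s)}{m_1s}.\tag{1}$$
When $\sigma=0$, $L$ has mass $1-\rho$ at zero and density $\rho(1-\rho)u_\rho$ elsewhere, where
$$u_\rho=\sum_{k\ge1}\rho^{k-1}f_e^{\star k},\qquad u_\rho^*=\frac{f_e^*}{1-\rho f_e^*}.\tag{2}$$
Here $\star$ denotes convolution. On $(0,\infty)$ the function $u_\rho-f_e$ is continuous, positive, and strictly increasing in $\rho$. In particular, $u_\rho$ is right-continuous.

**The approximations.** The $[l/n]$ Padé approximant of $g$ is the rational function with numerator and denominator degrees at most $l$ and $n$ which equals $g+O(s^{l+n+1})$. It is unique when it exists.

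- The **Ramsay approximation of order $n$** replaces $f^*$ in (1) by its $[n/n]$ approximant. It uses $2n$ claim moments.
- The **two-point approximation of order $n$** uses the $[n-1/n]$ approximant. It uses $2n-1$ moments and also fits $f_e(0)=1/m_1$.

For $\sigma=0$, the first gives Renyi's formula when $n=1$ and Ramsay's when $n=2$. The second, with $n=2$, is [AHP12, Theorem 5].

A subscript $n$ marks the resulting transforms and their inverses. The approximation is **admissible** if $\psi_n^*$ is the transform of a probability measure on $[0,\infty)$.

**Lemma 1.** *Let $\sigma=0$. An approximation which is admissible at load $\rho$ is admissible at every load $\rho'\in(\rho,1)$.*

**Proof:** Admissibility means that $u_{\rho,n}$ is nonnegative and integrable. Its integral is then $1/(1-\rho)$. By (2), $u_{\rho',n}=\sum_{k\ge1}(\rho'-\rho)^{k-1}u_{\rho,n}^{\star k}$, and this series converges in $L^1$. ∎

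The **critical load** $\rho_n$ is the infimum of the admissible loads. Throughout, $\inf\emptyset=1$.

**Two classes of claims.** Rescale bounded claims so that their maximum is $1$. For a finite signed measure $\mu$ on $[0,1]$, consider the condition
$$q:=\mu\{1\}\ne0,\qquad \int_{[0,1)}\frac{|\mu|(dx)}{\sqrt{1-x}}<\infty.\tag{H}$$

- **Class I:** the law of $Z$ satisfies (H). This includes all finite distributions. It also includes claims capped at a policy limit, if the limit is exceeded with positive probability and the original density is bounded near it.
- **Class II:** $Z$ has a density $f$, vanishing outside $[0,1]$, whose distributional derivative on $\mathbb R$ satisfies (H). This includes uniform densities, histograms, and densities in $C^1[0,1]$ with $f(1)>0$.

## 3. The Padé approximations of the exponential

Put $N=2n+1$ and $\nu=2n(n+1)$. Fix any $A>0$, and let $H_A=\{\operatorname{Re}s\ge-A\}$. We always take $n$ large, and constants $C$ do not depend on $n$. The sign $\equiv$ means equality modulo $t^N$, and $[t^k]$ extracts a coefficient.

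Define polynomials $p_k$ of degree $k$ by
$$(1+\xi)^{2n}\exp\frac{t\xi}{1+\xi}\equiv\sum_{k=0}^{2n}\frac{p_k(t)\,\xi^k}{\sqrt{k!\,(2n-k)!}}.\tag{3}$$
They are multiples of the Laguerre polynomials $L_k^{(-N)}$. With $g_k=\sqrt{k(N-k)}\le N/2$, the standard Laguerre relations read
$$g_{k+1}p_{k+1}=(t+2n-2k)p_k+g_kp_{k-1},\qquad tp_k'=kp_k-g_kp_{k-1}.\tag{4}$$
Write $\phi_j=p_{n-j}$ for $|j|\le n$. Replacing $(t,\xi)$ by $(-t,1/\xi)$ in (3) gives
$$\phi_{-j}(t)\equiv e^t\phi_j(-t).\tag{5}$$
Hence, with $D=D_n=\phi_0$, the function $B(s)=D(-s)/D(s)$ is the $[n/n]$ approximant of $e^{-s}$.

The polynomial $D=s^n+n(n+1)s^{n-1}+\cdots$ is a rescaled reverse Bessel polynomial. It satisfies the classical identities [Gro78]
$$2D_n'=D_n-sD_{n-1},\qquad |D_n(i\omega)|^2=\sum_{k=0}^n\binom{2k}{k}\frac{(n+k)!}{(n-k)!}\,\omega^{2n-2k}.\tag{6}$$
Set $v_j=\phi_j/D$ for $0\le j\le n$, and
$$E=\frac{s^{2n}}{D^2},\qquad \chi_0=\frac{sD_{n-1}}{D_n}=1-\frac{2D'}{D}=1-\frac{2(n-g_nv_1)}{s}.\tag{7}$$
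The function $1+B'/B$ has denominator $D(s)D(-s)$, vanishes to order $2n$ at zero, and tends to $1$ at infinity. Therefore
$$1+\frac{B'}{B}=\frac{\chi_0(s)+\chi_0(-s)}2=\frac{(-1)^nE}{B}.\tag{8}$$
In particular $B(i\omega)=e^{-i\Phi(\omega)}$, where
$$\Phi'(\omega)=\tau_n(\omega):=1-\frac{\omega^{2n}}{|D(i\omega)|^2}.$$
By (6), $\tau_n$ takes values in $[0,1]$ and decreases in $|\omega|$.

The next lemma is a finite-dimensional form of the classical formula for the Laplace transform of a product of Laguerre polynomials.

**Lemma 2 (Rotation matrices).** *For $0<x\le1$, put $r=r(x)=\sqrt{x/(2-x)}$, and define $\vartheta\in[0,\pi)$ by $\sin(\vartheta/2)=1-x$. Then*
$$[t^{2n}]\,e^{-xt}\phi_j\phi_l=r^{j+l}d_{jl}(x),\tag{9}$$
*where $(d_{jl}(x))$ is a real orthogonal matrix and $d_{jl}(1)=(-1)^{n-j}\mathbf 1_{j=l}$. For fixed $j,l$ and $x\in(0,1)$, $d_{jl}(x)\to0$ as $n\to\infty$. Moreover, with $\mathsf P_n$ the Legendre polynomial,*
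$$d_{00}=(-1)^n\mathsf P_n(\cos\vartheta),\qquad \int_0^1d_{jl}(x)^2(1-x)\,dx=\frac1{2N}.\tag{10}$$

**Proof:** Multiply two copies of (3), in variables $\xi$ and $\xi'$, by $e^{-xt}$. The coefficient of $t^{2n}$ is
$$\frac1{(2n)!}\big(x-(1-x)(\xi+\xi')-(2-x)\xi\xi'\big)^{2n}.$$
So the left side of (9) is the $2n$-th symmetric power, in its standard orthonormal basis, of
$$\begin{pmatrix}x&x-1\\x-1&x-2\end{pmatrix}
=\Delta\begin{pmatrix}\cos\frac\vartheta2&-\sin\frac\vartheta2\\-\sin\frac\vartheta2&-\cos\frac\vartheta2\end{pmatrix}\Delta,\qquad \Delta=\operatorname{diag}(r^{1/2},r^{-1/2}).$$
The symmetric power of $\Delta$ is $\operatorname{diag}(r^j)$, and that of the middle factor is orthogonal. This proves (9) and gives the value at $x=1$.

Up to signs, the $d_{jl}$ are the Wigner functions of spin $n$ [Vil68, Ch. III]. The identities (10) are their Legendre formula and the Schur relation $\int_0^\pi d_{jl}^2\sin\vartheta\,d\vartheta=2/N$.

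For fixed $j,l$, the function $d_{jl}$ is a bounded multiple of the Jacobi polynomial $P_{n-\max(|j|,|l|)}^{(|j-l|,|j+l|)}(\cos\vartheta)$. This is $O(n^{-1/2})$ for fixed $\vartheta\in(0,\pi)$ [Sze75, Theorem 8.21.8]. ∎

**Lemma 3 (Bounds).** *Let $\zeta(z)=z-\sqrt{z^2-1}$ for $z\ge1$. Let $\tau(z)=1-\sqrt{1-z^{-2}}$ for $|z|>1$, and $\tau(z)=1$ otherwise.*

*a) If $z\ge1$, and either $|\operatorname{Im}s|\ge Nz$ or $|s|\ge N(z+1)$, then $D(s)\ne0$ and $|v_j(s)|\le\zeta(z)^j\le z^{-j}$.*

*b) The real parts of the zeros of $D$ tend uniformly to $-\infty$. On $H_A$, the functions $B,E,\chi_0,v_j$ are bounded uniformly in $n$ and $j$, and $\operatorname{Re}\chi_0\ge-o(1)$.*

*c) Uniformly in real $z$, $\tau_n(Nz)\to\tau(z)$ and $B(-A+iNz)/B(iNz)\to e^{A\tau(z)}$.*

*d) $E/s^2\to0$ locally uniformly. For each $\eta\in(0,1)$, $E(-A+i\omega)=o(1/N)$ uniformly in $|\omega|\le(1-\eta)N$.*

**Proof:** a) Put $Y_k=p_{k-1}/p_k$, with $Y_0=0$. Under either assumption, $|s+2n-2k|\ge Nz=\frac N2(\zeta+\zeta^{-1})$ for $0\le k<n$. By (4), $|Y_k|\le\zeta$ then implies $p_{k+1}\neq0$ and $|Y_{k+1}|\le\zeta$.

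b) and c) From (4),
$$sY_k'=g_k(Y_k^2-1)+(s+N-2k)Y_k.$$
Let $1\le k\le n$, and consider a ray from the origin in $\operatorname{Re}s\ge0$. Wherever $|Y_k|=1$, we have $\operatorname{Re}(sY_k'/Y_k)=\operatorname{Re}s+N-2k>0$, so $|Y_k|$ increases outwards. Since $Y_k(\infty)=0$, there can be no outermost such point. Hence $|Y_k|\le1$ on the ray. By induction, $D$ has no zeros in $\operatorname{Re}s\ge0$, and $|v_j|\le1$ there.

Next, (6) can be written as
$$\frac{|D(iNz)|^2}{(Nz)^{2n}}=\sum_{k=0}^n\binom{2k}k(2z)^{-2k}\prod_{j=1}^k\Big(1-\frac{(2j-1)^2}{N^2}\Big).\tag{11}$$
This increases to $(1-z^{-2})^{-1/2}$ if $|z|>1$, and to infinity otherwise. Thus $\tau_n(Nz)\to\tau(z)$. The convergence is uniform because the functions are monotone in $|z|$ and the limit is continuous and vanishes at infinity.

Write the zeros of $D$ as $-\alpha_k+i\beta_k$. Then
$$\tau_n(\omega)=\sum_k\frac{2\alpha_k}{\alpha_k^2+(\omega-\beta_k)^2}\le1,$$
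so $\alpha_k\ge2$. For $0\le a\le\frac12\min\alpha_k$,
$$\log|B(-a+i\omega)|\le\sum_k\frac{2a\alpha_k}{(\alpha_k-a)^2+(\omega-\beta_k)^2}\le4a.\tag{12}$$
For any real sequence $\omega_n$, the functions $B(s+i\omega_n)/B(i\omega_n)$ therefore form a normal family in $\operatorname{Re}s>-1$. Their values on the imaginary axis show that every limit is $e^{-as}$, with $a$ the corresponding limit of $\tau(\omega_n/N)$.

Such a limit has no zeros, whereas $B(\alpha_k+i\beta_k)=0$. Hence $\min\alpha_k\to\infty$. Now (12) bounds $B$ on $H_{A+1}$, and the same normal family argument proves c).

Let $p$ have degree at most $n$, with $|p|\le|D|$ on the imaginary axis. The maximum principle gives $|p/D|\le1$ in the right half-plane and $|p(s)/D(-s)|\le1$ in the left one. So $|p/D|\le\max(1,|B|)$. This applies to $\phi_j$ and, by (6), to $s^n$ and $sD_{n-1}$. The bounds in b) follow.

Finally, for $-A\le\operatorname{Re}s\le0$, termwise comparison with $\tau_n$ gives $2\operatorname{Re}(D'/D)\le(1-A/\min\alpha_k)^{-2}$. For $\operatorname{Re}s\ge0$ the maximum principle gives the bound $1$. Hence $\operatorname{Re}\chi_0\ge-o(1)$.

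d) The first claim holds because all zeros of $D$ tend to infinity. For $s=-A+i\omega$,
$$|D(s)|=|D(-s)|/|B(s)|\ge e^{-4A}|D(i\omega)|.$$
If $|s|\le n/2$, use $|D(i\omega)|\ge D(0)\ge n^n$. Otherwise $|s|^{2n}\le C\omega^{2n}$. For $|z|\le1-\eta$, the term $k=\lfloor\sqrt n\rfloor$ of (11) is at least $(Ck)^{-1}(1-\eta)^{-2k}$, which grows faster than any power of $n$. ∎

From now on, $s=-A+i\omega$ in all functions of $\omega$. For $K\in L^2(\mathbb R)$, put
$$\mathcal FK(x)=\frac1{2\pi}\int e^{i\omega x}K(\omega)\,d\omega,\qquad \|K\|_*=\operatorname*{ess\,sup}_{x>0}|\mathcal FK(x)|\le\|K\|_{L^1}.$$

**Lemma 4 (High frequencies).**

*a) If $k_n$ converges in $L^1(\{|z|>1\})$, then $\|N^{-1}k_n(\omega/N)B(s)\mathbf 1_{|\omega|>N}\|_*\to0$.*

*b) $\|s^{-1}B(s)\mathbf 1_{|\omega|>\Omega}\|_*\le C$ for all $\Omega\ge N$.*

*c) Uniformly in $x>0$, $\mathcal F(s^{-1}B(s)\mathbf 1_{|\omega|>N})(x)=(-1)^nJ_0(2\sqrt{\nu x})+o(1)$, where $J_0$ is the Bessel function.*

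**Proof:** We use van der Corput's bounds on an interval: $|\int e^{i\varphi}|\le C/\min|\varphi'|$ if $\varphi'$ is monotone, and $|\int e^{i\varphi}|\le C/\min|\varphi''|^{1/2}$.

a) By Lemma 3c and density, it suffices to treat $\int_Ie^{iNzx-i\Phi(Nz)}dz$ for a compact interval $I\subset\{|z|>1\}$. The derivative of the phase is $N(x-\tau_n(Nz))$, which is monotone. Since $|\tau'|$ is bounded below on $I$, this derivative has modulus below $N\eta$ only on an interval of length at most $C\eta+o(1)$. The rest contributes $O(1/(N\eta))$. Let $n\to\infty$ and then $\eta\to0$.

b) and c) The zeros of $D$ lie in $|s|<2N$ and have sum $-\nu/2$. Hence
$$(-1)^nB(s)=\exp\big(-\nu/s+O(N^4/|s|^3)\big),\qquad |s|\ge4N.\tag{13}$$
By Cauchy's estimates, there is a constant $M$ such that $|B'/B|\le CN^2/|s|^2$ for $|s|\ge MN$, and $|\Phi''|\ge\nu/|\omega|^3$ for $|\omega|\ge MN$.

Together with Lemma 3c, this shows that $B(s)/s-B(i\omega)/(i\omega)$ has the form in a), with $k_n$ pointwise convergent and $O(z^{-2})$. We may therefore work with $B(i\omega)/(i\omega)$. The range $N<|\omega|<MN$ contributes $O(1)$ to b) and, by a), $o(1)$ to c).

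Apply the second derivative bound on dyadic intervals. The integral of $e^{i\omega x}B(i\omega)/\omega$ over any subinterval of $[MN,T]$ is then $O(\sqrt T/N)$. The same bound holds for $e^{i\omega x+i\nu/\omega}/\omega$ on subintervals of $(0,T]$.

For b), take $T=N^2$. Beyond $T$ we have $B=(-1)^n+O(N^2/|\omega|)$, and the sine integral is bounded.

For c), take $T=N^{3/2}$. Beyond $T$, (13) lets us replace $B(i\omega)$ by $(-1)^ne^{i\nu/\omega}$ with total error $O(N^{-1/2})$. Conclude with the Mehler–Sonine formula
$$\frac1\pi\int_0^\infty\sin\Big(\omega x+\frac\nu\omega\Big)\frac{d\omega}\omega=J_0(2\sqrt{\nu x}).\qquad∎$$

## 4. Convergence of the diagonal Padé approximations

**Theorem 1.** *Let the signed measure $\mu$ satisfy (H), and put $\mu^*(s)=\int e^{-sx}\mu(dx)$. For large $n$, the $[n/n]$ approximant $R_n$ of $\mu^*$ exists. For every $A>0$ it eventually has no poles in $H_A$, and*
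$$\frac{\mu^*-R_n}{s}\to0\quad\text{uniformly on }H_A\text{ and in }L^2(\partial H_A).$$
*In particular, $R_n\to\mu^*$ locally uniformly in $\mathbb C$.*

**Proof:** We look for a monic denominator $Q=Q_n=\sum_{l=0}^na_l\phi_l$, with $a_0=1$. The Padé conditions say that $[t^{2n}]\mu^*Q\phi_j=0$ for $1\le j\le n$. By (9), extended to $x=0$ by continuity, they read
$$(-1)^{n-j}q\,a_j+\sum_{l=0}^nV_{jl}a_l=0,\qquad V_{jl}=\int_{[0,1)}r^{j+l}d_{jl}\,d\mu.$$
Orthogonality and Cauchy–Schwarz give
$$\max_{l\ge0}\sum_{j\ge1}r^{j+l}|d_{jl}(x)|\le\Big(\frac{r^2}{1-r^2}\Big)^{1/2}=\Big(\frac{x}{2(1-x)}\Big)^{1/2}.$$
For fixed $x<1$ the left side tends to zero, since each $d_{jl}(x)$ does and the weights $r^{j+l}$ are summable. By (H) and dominated convergence, $V$ tends to zero as an operator on $\ell^1$. So the system has a unique solution for large $n$, and
$$\epsilon_n:=\sum_{l\ge1}|a_l|\to0.$$
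By Lemma 3b,
$$h=h_n:=Q/D=1+\sum_{l\ge1}a_lv_l=1+O(\epsilon_n)\quad\text{on }H_A.\tag{14}$$
Thus $Q$ has no zeros in $H_A$, and $R_n=U_n/Q_n$ exists.

For $0\le y\le1$, let $\Pi_y$ be the Taylor polynomial of degree $2n$ of $e^{-yt}QD$, and put $R^y=\Pi_y/(QD)$. Since $\mu^*QD\equiv U_nD$ and $e^{-t}QD\equiv Q(t)D(-t)$,
$$R_n=\int R^y\,\mu(dy),\qquad R^1=B.\tag{15}$$
The coefficient of $t^{2n}$ in $\Pi_y$ is
$$w(y)=\sum_{l\ge0}a_lr(y)^ld_{0l}(y).$$
We have $\partial_y\Pi_y=-s\Pi_y+s^Nw(y)$ and $\Pi_0=QD$. Solving this equation gives
$$\frac{e^{-sy}-R^y(s)}s=-\frac{E(s)}{h(s)}e^{-sy}W_y(s),\qquad W_y(s)=\int_0^ye^{sx}w(x)\,dx.\tag{16}$$
The function $w$ is uniformly bounded and tends to zero pointwise on $(0,1)$, hence in $L^2(0,1)$. Therefore $e^{-sy}W_y\to0$ uniformly on $H_A$ and, by Plancherel, in $L^2(\partial H_A)$. Both limits are uniform in $y$. Since $E/h$ is bounded, integrating (16) against $\mu$ completes the proof. ∎

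**Neighbouring approximants.** Put $\chi=sQ_{n-1}/Q_n=\chi_0h_{n-1}/h_n$. The numbers $c_n=R_n(\infty)=\int w\,d\mu$ are bounded. The polynomial $U_{n-1}Q_n-U_nQ_{n-1}$ is $O(s^{2n-1})$, so it equals $(c_{n-1}-c_n)s^{2n-1}$. Hence, for any real $\kappa$,
$$\frac{U_n+\kappa sU_{n-1}}{Q_n+\kappa sQ_{n-1}}=R_n+\frac{\kappa(c_{n-1}-c_n)}{1+\kappa\chi}\,\frac{E}{h^2}.\tag{17}$$
This function is $\mu^*+O(s^{2n})$. It is the $[n/n-1]$ approximant when $\kappa=-1$. If $c_{n-1}\neq0$, it is the $[n-1/n]$ approximant when $\kappa=-c_n/c_{n-1}$.

## 5. Ramsay and two-point approximations of the ladder density

Put
$$\omega_y=\frac{N}{\sqrt{y(2-y)}},\qquad \operatorname{Si}(v)=\int_0^v\frac{\sin t}t\,dt,\qquad S(v)=\frac{\operatorname{sgn}v}2-\frac{\operatorname{Si}(v)}\pi.$$
The next theorem shows that Padé inversion treats a claim of size $y$ like a Fourier integral cut off at frequency $\omega_y$. Write $\bar F_n=m_1f_{e,n}$.

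**Theorem 2 (Gibbs oscillations).** *Let the claims be of class I or II. Both approximations exist for large $n$. For every $A>0$, $f_{e,n}^*\to f_e^*$ uniformly on $H_A$ and in $L^2(\partial H_A)$. Moreover, the following hold, with $o(1)$ taken in $L^\infty(0,\infty)$.*

*a) In class I, with claim law $\mu$, the Ramsay approximation satisfies*
$$e^{Ax}\big(\bar F_n(x)-\bar F(x)\big)=\int e^{Ay}S\big(\omega_y(x-y)\big)\mu(dy)-(-1)^nqJ_0(2\sqrt{\nu x})+o(1).\tag{18}$$

*b) In class I, the two-point approximation satisfies (18) without the Bessel term.*

*c) In class II, both approximations satisfy $e^{Ax}(\bar F_n-\bar F)=o(1)$.*

**Proof:** a) Existence and convergence of the transforms follow from Theorem 1. The left side of (18) is $\mathcal F((\mu^*-R_n)/s)$. Write
$$\frac{e^{-sy}-R^y}{s}=\frac{e^{-sy}}s\mathbf 1_{|\omega|>\omega_y}+K^y.$$
The image of the first term under $\mathcal F$ is $e^{Ay}S(\omega_y(x-y))+O(1/N)$.

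For $y=1$ and $|\omega|\le N$, (16) and $R^1=B$ give $|K^1|\le C\min(|E|,|s|^{-1})$. By Lemma 3d, the integral of this bound tends to zero. For $|\omega|>N$ we have $K^1=-B/s$, and Lemma 4c produces the Bessel term.

By (15), (H) and dominated convergence, it remains to prove that, for $0<y<1$,
$$\|K^y\|_*\le C(1-y)^{-1/2}\ \text{ with $C$ independent of $y$},\qquad\text{and}\qquad\|K^y\|_*\to0.\tag{19}$$

*Frequencies $|\omega|\le\omega_y$.* Here $|K^y|\le C|W_y|$ by (16). Bernstein's inequality states that $\mathsf P_n(\cos\vartheta)^2\le2/(\pi n\sin\vartheta)$ [Sze75, Theorem 7.3.3]. Since $\sin\vartheta=2(1-x)\sqrt{x(2-x)}$, this and (10) give
$$\int_0^yd_{00}^2\le\frac{C\sqrt y}{N(1-y)},\qquad \int_0^y(w-d_{00})^2\le\frac{\epsilon_n^2\,r(y)^2}{2N(1-y)}.$$
Note that $r(y)^2\le\sqrt y\le N/\omega_y$. By Plancherel and Cauchy–Schwarz, any set $I$ of frequencies satisfies
$$\int_I|W_y|\,d\omega\le C\Big(\frac{|I|\sqrt y}{N(1-y)}\Big)^{1/2}.\tag{20}$$
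Taking $I=[-\omega_y,\omega_y]$ gives the bound in (19).

Now fix $y$ and a small $\eta>0$. By the same estimates, in $\int_{|\omega|\le\omega_y}|W_y|\,d\omega$:

- replacing $w$ by $d_{00}$ costs $O(\epsilon_n)$;
- discarding $x<\eta$ costs $O(\eta^{1/4})$;
- discarding $|\omega|>(1-\eta)\omega_y$ costs $O(\eta^{1/2})$.

On $\eta\le x\le y$ we use Laplace's formula [Sze75, Theorem 8.21.2]:
$$\mathsf P_n(\cos\vartheta)=\sqrt{\frac2{\pi n\sin\vartheta}}\cos\Big(\frac{N\vartheta}2-\frac\pi4\Big)+O(n^{-3/2}).$$
The phases $\omega x\pm N\vartheta/2$ have derivatives $\omega\mp\omega_x$, of modulus at least $\eta\omega_y$, and second derivatives $O(N)$. One integration by parts shows that the remaining part of $W_y$ is $O(n^{-3/2})$. Its integral in $\omega$ is thus $O(n^{-1/2})$. Let $n\to\infty$ and then $\eta\to0$.

*Frequencies $|\omega|>\omega_y$.* Here $K^y=-R^y/s$. Put $r=r(y)$ and
$$b_j=\sum_{l\ge0}d_{jl}(y)r^la_l,\qquad |j|\le n.$$
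By orthogonality, $\sum b_j^2\le(1+\epsilon_n)^2$. Also $|b_j|\le|d_{j0}(y)|+\epsilon_n\to0$ for each $j$.

Formula (9), at $x=1$ and at $x=y$, gives the expansion $e^{(1-y)t}Q\equiv\sum_j(-1)^{n-j}r^jb_j\phi_j$. Multiply it by $e^{-t}D$. By (5), for $j\ge0$,
$$e^{-t}D\phi_j\equiv D(-t)\phi_j(t),\qquad e^{-t}D\phi_{-j}\equiv D(t)\phi_j(-t).$$
The right sides have degree at most $2n$, so
$$R^y=\frac{(-1)^nB}{h}\Big(b_0+\sum_{j=1}^n(-1)^j\big[r^jb_jv_j(s)+r^{-j}b_{-j}v_j(-s)\big]\Big).$$
We have $\zeta(\omega_y/N)=r$, and $z\zeta(z)$ is decreasing. Lemma 3a therefore gives
$$r^{\pm j}|v_j(\pm s)|\le(\omega_y/|\omega|)^j,\qquad |h-1|\le\epsilon_nN/|\omega|.$$
Use Lemma 4b for the term $b_0B/s$ and the $L^1$ bound for the rest. This yields
$$\|K^y\mathbf 1_{|\omega|>\omega_y}\|_*\le C\Big(\epsilon_n+\sum_j\frac{|b_j|}{1+|j|}\Big).$$
By Cauchy–Schwarz, the right side is bounded uniformly in $y$ and tends to zero for each $y$. This proves (19).

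b) Since $\mu\{0\}=0$ and $w(1)=(-1)^n$, we have $c_n=(-1)^nq+o(1)$. Thus $\kappa=-c_n/c_{n-1}\to1$. By Lemma 3b and (14), $\operatorname{Re}(1+\kappa\chi)\ge1-o(1)$ on $H_A$.

By (17) and (8), the $[n-1/n]$ approximant $\tilde R_n$ satisfies
$$R_n-\tilde R_n=(-1)^nc_nB\,k_n,\qquad k_n=\frac{1+\kappa}{1+\kappa\chi}\cdot\frac{\chi_0(s)+\chi_0(-s)}{2h^2}.$$
In particular $|R_n-\tilde R_n|\le C|E|$ on $H_A$. Lemma 3d then gives the convergence of the transforms. It also shows that the frequencies $|\omega|\le N$ contribute $o(1)$ to $\mathcal F((R_n-\tilde R_n)/s)$.

By (7), $\chi_0=1+O(N/|s|)$ on $|\operatorname{Im}s|\ge N$. Hence $k_n=1+O(N/|\omega|)$ for $|\omega|>N$. The functions $\chi_0(N\,\cdot)$ also form a normal family on $\{|\operatorname{Im}s|>1\}$. So every subsequence has a further subsequence along which $N(k_n-1)/s$, as a function of $z=\omega/N$, converges in $L^1(\{|z|>1\})$.

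By Lemma 4a, we may replace $k_n$ by $1$. Lemma 4c now gives
$$\mathcal F\big((R_n-\tilde R_n)/s\big)=(-1)^nqJ_0(2\sqrt{\nu x})+o(1),$$
which cancels the Bessel term in (18).

c) Apply Theorem 1 to $\mu=df$, for which $\mu^*=sf^*$. The $[n-1/n]$ approximant of $f^*$ is $R_n/s$, so $\bar F_n-\bar F$ has transform $(\mu^*-R_n)/s^2$. This tends to zero uniformly on $H_A$, by the maximum principle near the origin. It tends to zero in $L^1(\partial H_A)$ by Cauchy–Schwarz. This settles the two-point case.

The $[n-1/n-1]$ approximant of $f^*$ is (17) with $\kappa=-1$, divided by $s$. The additional error is a bounded multiple of
$$\Xi=\frac{E}{h^2s^2(1-\chi)}.$$
We claim that
$$|1-\chi|\ge C^{-1}\min(1,N/|s|)\quad\text{on }H_A\cup\{|s|\ge4N\}.\tag{21}$$
On this set $\chi-\chi_0=o(1)\min(1,N/|s|)$, so it suffices to treat $\chi_0$. For $|s|\ge4N$, use (7) and $|v_1|\le1/3$. For $s\in H_A$ with $|s|\le4N$, use
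$$\operatorname{Re}\frac{2D'}{D}\ge\sum_k\frac{\alpha_k}{(6N)^2}=\frac{n(n+1)}{36N^2}.$$

By (21) and Lemma 3d, $\Xi\to0$ uniformly on $H_A$, and $\int_{|\omega|\le N}|\Xi|\,d\omega\to0$.

The function $N/(h^2s(1-\chi))$ is analytic and uniformly bounded on $|s|\ge4N$. By Schwarz's lemma, it equals a bounded constant plus $O(N/|s|)$. By (21), this remains true on $\partial H_A$ for $|\omega|>N$. Using (8), we get there
$$\Xi=\theta_nB/s+O(|s|^{-2}),$$
with constants $\theta_n=O(1/N)$. Lemma 4b gives $\|\Xi\|_*\to0$, and the same bounds give $\|\Xi\|_{L^2}\to0$. ∎

## 6. Admissible Padé approximations

The minimum of $\frac12-\frac1\pi\operatorname{Si}(v)$ is attained at $v=\pi$. It equals $-G$, where
$$G=\frac{\operatorname{Si}(\pi)}\pi-\frac12=0.089489\ldots$$
is the Gibbs constant.

**Theorem 3 (The limiting critical load).** *Let the claims be of class I or II, and take either the Ramsay or the two-point approximations.*

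*a) For every $\rho\in(0,1)$ and $\sigma\ge0$, $\Psi_n\to\Psi$ uniformly on $[0,\infty)$.*

*b) If $\sigma=0$, then*
$$\boxed{\ \lim_{n\to\infty}\rho_n=\rho^*:=\inf\big\{\rho\in(0,1):\ m_1u_\rho(y)\ge G\,P(Z=y)\ \text{ for all }y>0\big\}.\ }$$
*At a fixed load $\rho>\rho^*$, all approximations of sufficiently high order are admissible. At a fixed load $\rho<\rho^*$, all of sufficiently high order are inadmissible. We have $\rho^*>0$ in class I and $\rho^*=0$ in class II.*

*c) If $\sigma>0$, then at every fixed load all approximations of sufficiently high order are admissible. The approximate probabilities of ruin by creeping and by a jump are then nonnegative as well.*

**Proof:** On the real line, $\Lambda$ has a positive derivative and a unique zero $-\gamma<0$. For $\omega\ne0$, $\operatorname{Re}\Lambda(a+i\omega)>\Lambda(a)$. Moreover, $f_e^*=O(1/|s|)$ in every $H_A$. We may therefore choose $A>\gamma$ so that $-\gamma$ is the only zero of $\Lambda$ in $H_A$.

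By Theorem 2 and Rouché's theorem, $\Lambda_n$ has exactly one zero $-\gamma_n$ in $H_A$. It is real and simple, and $\gamma_n\to\gamma$. Also $|\Lambda_n|\ge C^{-1}(1+\delta|s|)$ on $\partial H_A$.

*The classical model.* Let $\sigma=0$, and drop the subscript $\rho$. The transform of $u_n-f_{e,n}$ is $\rho(f_{e,n}^*)^2/\Lambda_n$, which converges in $L^1(\partial H_A)$. Shifting the inversion contour gives
$$u_n(x)=f_{e,n}(x)+\Gamma_ne^{-\gamma_nx}+e^{-Ax}\ell_n(x).\tag{22}$$
The function $u$ has the same representation, with $\Gamma>0$ and $\ell$ bounded. Here $\Gamma_n\to\Gamma$, and $\ell_n\to\ell$ uniformly.

By Plancherel, $e^{Ax}(f_{e,n}-f_e)\to0$ in $L^2$. Hence $u_n\to u$ in $L^1$, which proves a) for $\sigma=0$.

By Theorem 2, $e^{Ax}f_{e,n}$ is uniformly bounded. So (22) provides an $X$ such that $u_n>0$ on $[X,\infty)$ for all large $n$. In class II, $u_n\to u$ uniformly on $[0,X]$, where $u$ is continuous and positive. This proves b) for class II.

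*Class I, near the origin.* Since $|S(v)|\le C\min(1,1/|v|)$, (18) gives
$$\bar F_n(x)\ge1-C\,P(Z\le2\eta)-q|J_0(2\sqrt{\nu x})|-o(1),\qquad 0\le x\le\eta.$$
The Bessel term is absent in the two-point case. Recall that $|J_0|\le1$ and $\sup_{v\ge2}|J_0(v)|<1$. For small $\eta$ the bound is thus positive, except possibly for the Ramsay approximation with $q=1$ and $x\le1/\nu$.

In that case $R_n=B$, and $\bar F_n(v/\nu)=1-(-1)^nj_n(v)$, where
$$j_n(v)=\frac1{2\pi i}\oint_{|z|=1}e^{vz}(-1)^nB(\nu z)\frac{dz}z,\qquad j_n(0)=1.$$
By (13), $j_n(v)\to J_0(2\sqrt v)$ in $C^1[0,1]$. The limit is positive and has a negative derivative on $[0,1]$. Hence $0<j_n\le1$ there.

In all cases, then, $f_{e,n}\ge0$ on a fixed interval $[0,\eta]$ for large $n$. The series (2) for $u_n$ converges on bounded intervals, so $u_n\ge0$ on $[0,\eta]$ too.

*Class I, away from the origin.* Let $x_n\to y>0$. In (18), the Bessel term and the contribution of all claim sizes other than $y$ tend to zero. Also, for $x_n\ne y$,
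$$m_1u(x_n)=m_1u(y)+P(Z=y)\mathbf 1_{x_n<y}+o(1).$$
Combining these facts with (22), we obtain
$$m_1u_n(x_n)=m_1u(y)+P(Z=y)\Big(\frac12-\frac1\pi\operatorname{Si}\big(\omega_y(x_n-y)\big)\Big)+o(1).\tag{23}$$
The middle term is absent if $y$ is not an atom. The null sets allowed in (18) do not matter, because $u_n$ and $\operatorname{Si}$ are continuous.

If $\rho<\rho^*$, some atom $y$ has $m_1u(y)<G\,P(Z=y)$. Then (23) gives $u_n(y+\pi/\omega_y)<0$ for all large $n$.

If $\rho>\rho^*$, strict monotonicity in $\rho$ gives $m_1u(y)>G\,P(Z=y)$ for every $y>0$. Suppose that $u_n(x_n)\le0$, with $x_n\in[\eta,X]$, for infinitely many $n$. A convergent subsequence of $x_n$ then contradicts (23). So the approximations are eventually admissible.

Lemma 1 now gives $\rho_n\to\rho^*$. Finally $\rho^*>0$, because $u_\rho(1)\to0$ as $\rho\to0$ while $P(Z=1)>0$.

*The perturbed model.* Let $\sigma>0$, and let $\psi$ be the density of $L$. The function $\psi^*-(1-\rho)/(\delta s)$ is integrable on $\partial H_A$. Hence $\psi(x)=\Gamma e^{-\gamma x}+O(e^{-Ax})$ for some $\Gamma>0$. The first term of the ladder decomposition [DG91] gives $\psi(x)\ge(1-\rho)\delta^{-1}e^{-x/\delta}$. Thus $e^{\gamma x}\psi(x)$ is bounded above and away from zero.

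Since $\psi_n^*-\psi^*\to0$ in $L^1(\partial H_A)$, shifting the contour shows that $e^{\gamma_nx}\psi_n(x)\to e^{\gamma x}\psi(x)$ uniformly. This proves a) and admissibility.

By [AHP12, Example 3], the creeping and jump parts of $\Psi_n$ are
$$\frac{\delta}{1-\rho}\,\psi_n\qquad\text{and}\qquad\frac{\rho}{1-\rho}\,\psi_n\star\bar F_{e,n},\qquad\text{where }\bar F_{e,n}(x)=\int_x^\infty f_{e,n}.$$
The first is positive. For the second, Cauchy–Schwarz gives $e^{Ax}(\bar F_{e,n}-\bar F_e)\to0$ uniformly. Since $\bar F_e$ is continuous and nonnegative with $\bar F_e(0)=1$,
$$(\psi_n\star\bar F_{e,n})(x)\ge\big(C^{-1}-o(1)\big)e^{-\gamma_nx}\min(x,1).\qquad∎$$

**Remark 1.** In class I, (18) gives $\bar F_n(1+\pi/N)\to-qG$. The approximate ladder density therefore takes negative values at every high order. Unlike in [HK16], admissibility here is produced by the geometric compounding.

## 7. Examples

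In all the examples, $\sigma=0$.

**Example 1 (The M/D/1 queue).** For $Z=1$, we have $u_\rho(x)=e^{\rho x}$ on $[0,1)$ and $u_\rho(1)=e^\rho-1$. Hence
$$\rho^*=\log(1+G)=0.0857\ldots$$
For comparison, at order two the Ramsay and two-point transforms $u_2^*$ are
$$\frac{12}{s^2+6s+12(1-\rho)}\qquad\text{and}\qquad\frac{s+6}{s^2+(4-\rho)s+6(1-\rho)}.$$
Each is admissible exactly when its poles are real. Their critical loads are $1/4$ and $6\sqrt2-8=0.485\ldots$.

**Example 2 (Samples without ties, and policy limits).** In class I, the ladder heights have a nonincreasing density on $[0,1]$. They are therefore stochastically smaller than a uniform variable, and $\int_0^1f_e^{\star k}\ge1/k!$. It follows that
$$m_1u_\rho(1)=\rho\int_0^1\bar F(1-x)u_\rho(x)\,dx\ge q(e^\rho-1).$$
Any other atom $y$ meets the condition of Theorem 3 at every load if $P(Z>y)\ge G\,P(Z=y)$.

Consequently, $0<\rho^*\le\log(1+G)$ for every sample of distinct values. The same holds for every capped claim of class I whose only atom is the cap. For all these claims, **a load of $0.086$ or more makes all sufficiently high orders admissible**.

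**Example 3 (Uniform claims).** The uniform claims of [AHP12, Example 5] are of class II. Hence $\rho_n\to0$.

**Example 4 (Failure at every load).** Let $P(Z=0.001)=0.95$ and $P(Z=1)=0.05$. Below the first atom, $m_1u_\rho(x)=e^{\rho x/m_1}$. So for every $\rho<1$,
$$m_1u_\rho(0.001)<e^{0.02}-0.95<0.071<0.95\,G.$$
Here $\rho^*=1$. At each load the approximations converge uniformly, yet only finitely many are admissible.

**Question 2.** *Our proofs give no explicit order from which admissibility holds, and they do not decide the case $\rho=\rho^*$. For the M/D/1 queue, are the Ramsay approximations of all orders admissible when $\rho\ge1/4$?*
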